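# On the Exact Scope of Markov Execution in Hierarchical Reinforcement Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

A hierarchical agent can run each subtask to its end, or choose again from the root at every frame. Liu and Jing (2026) showed that the second mode, Markov execution, is no worse for an optimal root policy when the hierarchy satisfies a compatibility assumption. Beyond two levels, that assumption forces both of their suboptimality gaps to vanish. We prove their ordering of returns under a weaker condition, *restartability*, which permits positive gaps at any depth and can be tested in polynomial time. For deterministic hierarchies, it is also necessary for the ordering to hold in every environment. For stochastic hierarchies, no computable condition is both necessary and sufficient. We then classify the task trees on which Markov execution is guaranteed to do no harm, with and without retraining the root. On the remaining trees, under a mild condition on the root, the best interruption tree is NP-hard to approximate.

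## 1 Introduction

An agent that has selected a subtask need not wait for it to finish. With one layer of options, choosing again greedily cannot lower the return (Sutton et al., 1999). A deeper hierarchy raises a further question: can the root reproduce what the running subtask was about to do? If it cannot, restarting may discard useful behavior.

Liu and Jing (2026) compare *Semi-Markov Execution* (SME), which lets subtasks finish, with *Markov Execution* (ME), which restarts at the root every frame. With all other node policies fixed, they consider four returns:

| Root policy | Run with SME | Run with ME |
|---|---|---|
| optimal for SME | $J_{\mathcal C}$ | $J_{\mathcal B}$ |
| optimal for ME | $J_{\mathcal D}$ | $J_{\mathcal A}$ |

Under their compatibility assumption, their Generalized SMDP Suboptimality Theorem gives
$$J_{\mathcal A}\ge J_{\mathcal B}\ge J_{\mathcal C}\ge J_{\mathcal D}.\tag{1}$$
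The outer inequalities follow from optimality, so the question is when the middle one holds. We make three contributions.

**We replace compatibility by a weaker condition that is exact for deterministic hierarchies.** Restartability gives (1) at any depth. Every deterministic hierarchy that lacks it violates (1) in some environment. For stochastic hierarchies, whether (1) always holds is undecidable.

**We classify task trees by the guarantees they support.** There are three types. On the first, (1) always holds. On the second, switching to ME can lose almost the whole return, but retraining the root repairs the loss. On the third, even the retrained root can lose everything.

**We show that optimizing the interruption tree is no general substitute for ME.** On a fixed three-level tree, it is NP-hard to tell whether the best return is near the top or the bottom of its range.

**Setting.** A *task tree* is a finite rooted tree. Its internal nodes form the set $N$ of tasks, and each leaf $\ell$ carries an action $a(\ell)$. The root $\rho$, at depth 0, is the task being evaluated. To evaluate a task inside a larger hierarchy, take its subtree. The number of *levels* is the number of depths at which tasks occur. Appendix A discusses earlier work, and Appendix B contains the proofs.

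## 2 An exact theory of Markov execution

**Hierarchies and environments.** A *hierarchy* consists of a task tree, a finite observation set $S$, and nonempty sets $E(s,a)\subseteq S$ of possible next observations. It also gives each nonroot task $v$ a node policy $\hat\pi_v(\cdot\mid s)$ over its children and an interruption function $\hat\beta_v(s)\in[0,1]$. The interruption functions form the interruption tree $\mathbf B$. The hierarchy is *deterministic* if all these probabilities are 0 or 1.

An *environment* for the hierarchy has a finite state set $X$, an observation map $\phi:X\to S$, a reward $r(x,a)$, an initial distribution, and a kernel $P(x'\mid x,a)$. The kernel is positive only if $\phi(x')\in E(\phi(x),a)$. We assume uniform termination: $\sum_{x'}P(x'\mid x,a)\le1-\epsilon$ for some $\epsilon>0$. The missing mass ends the root task, and $r$ includes the expected exit reward. A root policy $\mu$ selects a child of $\rho$ given $x$.

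Taking $X=S$ gives the finite model of Liu and Jing. The map $\phi$ lets us place one hierarchy in many environments.

**One frame.** The task holding authority selects a child, and decisions descend to a leaf. For a nonroot node $v$, let $D(\cdot\mid s,v)$ be the law of the leaf reached from $v$, and let $\bar\pi_v(\cdot\mid s)$ be the law of its action. The leaf laws available to a task are
$$\mathcal D(s,v)=\{D(\cdot\mid s,v)\}\quad(v\ne\rho),\qquad \mathcal D(s,\rho)=\operatorname{conv}\{D(\cdot\mid s,c):c\text{ a child of }\rho\}.$$

After leaf $\ell$ and the next observation $s'$, each nonroot task $v$ above $\ell$ *fires* independently with probability $\hat\beta_v(s')$. Authority passes to the parent of the highest firing task, or to the parent of $\ell$ if none fires. Write $K(\cdot\mid\ell,s')$ for its law. The root holds authority in the first frame.

ME is the case $\hat\beta\equiv1$, and SME is the case in which $\hat\beta$ equals the termination function. We allow any $\mathbf B$ in the role of SME.

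**Values.** For $V:X\times N\to\mathbb R$, set
$$Q_V(x,\ell)=r(x,a(\ell))+\sum_{x'}P(x'\mid x,a(\ell))\sum_mK(m\mid\ell,\phi(x'))\,V(x',m),\tag{2}$$
$$(\mathcal FV)(x,m)=\max_{q\in\mathcal D(\phi(x),m)}\sum_\ell q(\ell)\,Q_V(x,\ell).\tag{3}$$
The operator $\mathcal F$ is a contraction, and its fixed point $V^{\mathbf B}$ is the optimal value under $\mathbf B$.

Let $\mu^-$ be any root policy that attains the maximum for $V^{\mathbf B}$ at every state. Let $\mu^*$ be optimal under ME at every state, and let $V^{ME}_\mu(x)$ be the value of $\mu$ under ME. The policies $\mu^-$ and $\mu^*$ define the four returns. A hierarchy is *safe* if (1) holds in every environment and for every choice of $\mu^-$.

**What compatibility covers.** Liu and Jing assume that the tree has two levels, or that the child set of every descendant task is contained in that of the root. Actions count as children in their formalism, so the second alternative is very restrictive.

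**Proposition 2.1 (Compatibility Beyond Two Levels).** *A compatible hierarchy with more than two levels has $J_{\mathcal A}=J_{\mathcal B}=J_{\mathcal C}$ in every environment.*

**Restartability.** The ordering needs only that the root can imitate the running task, possibly through another branch. We express this using probabilistic simulation (Segala and Lynch, 1995).

**Definition 2.2 (Simulation).** Let $\mathcal R=(\mathcal R_s)_{s\in S}$ be a family of relations on $N$. Leaves $\ell,\ell'$ *match at $s$* if they carry the same action $a$ and, for every $s'\in E(s,a)$, the laws $K(\cdot\mid\ell,s')$ and $K(\cdot\mid\ell',s')$ have a coupling supported on $\mathcal R_{s'}$.

Put $(m,m')\in\Phi(\mathcal R)_s$ if every $q\in\mathcal D(s,m)$ has a coupling with some $q'\in\mathcal D(s,m')$ that is supported on leaves matching at $s$. The family is a *simulation* if $\mathcal R\subseteq\Phi(\mathcal R)$. Since $\Phi$ is monotone, there is a largest simulation, written $m\preceq_sm'$.

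Every pair $(s,\rho)$ is *reachable*. If $(s,m)$ is reachable, so is $(s',m')$ whenever some leaf $\ell$ has positive probability under a law in $\mathcal D(s,m)$, with $s'\in E(s,a(\ell))$ and $K(m'\mid\ell,s')>0$. No other pair is reachable.

**Definition 2.3 (Restartability).** A hierarchy is *restartable* if every reachable pair $(s,m)$ with $m\ne\rho$ satisfies at least one of the following:

- **(R1)** $m\preceq_s\rho$.
- **(R2)** $\bar\pi_c(\cdot\mid s)=\bar\pi_m(\cdot\mid s)$ for every child $c$ of the root.

Condition (R2) covers observations at which restarting cannot change the law of the next action.

**Theorem 2.4 (Exact SMDP Suboptimality).**

*(a) Every restartable hierarchy is safe. More strongly, in every environment,*
$$V^{\mathbf B}(x,m)\le V^{ME}_{\mu^-}(x)\quad\text{whenever }(\phi(x),m)\text{ is reachable}.$$

*(b) A deterministic hierarchy that is not restartable has an environment in which $J_{\mathcal B}<J_{\mathcal C}$ for every choice of $\mu^-$.*

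*(c) Restartability of a hierarchy with rational probabilities is decidable in polynomial time.*

Compatible hierarchies are restartable (Lemma B.2), so (a) contains the earlier theorem. By (b), no weaker hypothesis on a deterministic hierarchy gives the same conclusion. For stochastic hierarchies, no computable test can be exact.

**Theorem 2.5 (Undecidability of Safety).** *It is undecidable whether a four-level hierarchy with rational probabilities is safe.*

**A strict separation at depth.** Let the observation be 0 in the first frame and 1 afterwards, and let no task fire. The root has children $u_0,u_1$. Each $u_i$ has subtasks $v_{i0},v_{i1}$, where $v_{ij}$ always plays action $j$. Task $u_i$ calls $v_{ii}$ at observation 0 and $v_{i,1-i}$ at observation 1.

This hierarchy is not compatible. It is restartable, because the pairs $(v_{ij},v_{i'j})$ and $(v_{ij},\rho)$ form a simulation. Let the environment last two frames and pay $0,1,2,3$ for the action sequences $11,00,01,10$, respectively. Then
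$$(J_{\mathcal A},J_{\mathcal B},J_{\mathcal C},J_{\mathcal D})=(3,2,1,0).$$
Inserting tasks that always call the same child gives these returns at any depth.

Now let both $u_i$ call $v_{i1}$ at observation 1, and pay 1 only for $00$. Then $J_{\mathcal C}=1$ and $J_{\mathcal B}=0$ on the same tree. An exact condition must therefore involve the node policies.

## 3 Choosing an execution mode from the task tree

A designer may know the tree before any node policy has been learned. We now determine what the tree alone guarantees.

**Three types of tree.** Call a tree *proper* if every task has at least two children and no two sibling leaves carry the same action. Let $A_0$ be the set of actions that the root can call directly.

A *witness* is a pair $(v,a)$, where $v$ is a task of depth at least 2 and $a\notin A_0$ labels a leaf below $v$. It is *strong* if $v$ has a sibling that is not a leaf labeled $a$. A tree has **type I** if it has no witness, **type II** if it has witnesses but no strong one, and **type III** otherwise.

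Write each task as the list of its children. Then $[a,b,[c,[a,b]]]$ has type I although it is not compatible, and $[b,[a,[a,b]]]$ has type II. Every proper tree with at least three levels and all leaves at the same depth has type III.

An *execution rule* assigns authority to some task before each frame and makes the root's choices. It may be randomized and may use the whole history.

**Theorem 3.1 (Classification of Task Trees).** *Fix a proper task tree.*

*(a) If it has type I, every hierarchy on it is safe, and no execution rule ever earns more than $J_{\mathcal A}$.*

*(b) If it has type II, no execution rule ever earns more than $J_{\mathcal A}$. However, for every $\eta\in(0,1)$, some hierarchy and environment have $J_{\mathcal C}=1$ and $J_{\mathcal B}=\eta$.*

*(c) If it has type III, some hierarchy and environment have $J_{\mathcal C}=1$ and $J_{\mathcal A}=0$.*

*The examples use deterministic hierarchies, and all their returns lie in $[0,1]$.*

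Thus switching to ME at deployment, which Liu and Jing call ESIF, is guaranteed to do no harm exactly on type I. Retraining the root for ME, the objective of their PSIF, has this guarantee exactly on types I and II.

**Optimizing the interruption tree.** Liu and Jing propose learning interruption rules as future work. On types I and II, the pair $(\mu^*,\text{ME})$ is already optimal. On type III, we have the following obstruction.

**Theorem 3.2 (Hardness of Optimal Execution).** *Fix $\eta\in(0,1/2)\cap\mathbb Q$ and a proper tree of type III whose root has two subtask children or at least three children. The input consists of node policies, a root policy $\mu_0$, and an environment with $X=S$ whose returns lie in $[0,1]$. It is NP-hard to distinguish two cases:*

1. *With some deterministic interruption tree, $\mu_0$ earns at least $1-\eta$.*
2. *With every interruption tree, every root policy earns at most $\eta$.*

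Returns can be evaluated in polynomial time. So, unless $\mathrm P=\mathrm{NP}$, no polynomial-time algorithm finds an interruption tree within a constant factor of optimal, or within a constant additive error below 1. This holds whether the root policy is fixed or optimized.

**Passing authority upwards.** The reduction exploits the fact that a task fires without knowing which descendant is running. The difficulty disappears if authority instead climbs from the last caller, as termination does in Riemer et al. (2018). Let $U$ be the fixed point of (3) after replacing the sum over $m$ in (2) by the maximum of $V(x',m)$ over the tasks $m$ above $\ell$.

**Proposition 3.3 (Bottom-Up Execution).** *After each frame, give authority to the parent of the last leaf. At state $x$, let each nonroot task $v$ pass it upwards exactly when some strict ancestor $m$ has $U(x,m)\ge U(x,v)$. Let the root be greedy for $U$. This rule is computable in polynomial time. It is optimal among all rules that start at the root and always give authority to a task above the last leaf. In particular, it earns at least $\max\{J_{\mathcal A},J_{\mathcal C}\}$ in every hierarchy.*

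## 4 Summary and future work

Restartability gives the ordering (1) at arbitrary depth and characterizes it for deterministic hierarchies. When only the task tree is known, its type decides whether ME can be deployed directly, needs retraining, or has no guarantee.

**Future work.** Two questions remain. Theorem 3.2 omits type III trees whose root has exactly one subtask and one action, and we do not classify their complexity. Theorem 2.5 leaves room for computable conditions weaker than restartability on stochastic hierarchies, although none can be exact.

## A Context within hierarchical reinforcement learning

The execution model and the four returns are due to Liu and Jing (2026), who also give an incompatible example in which ME fails. The two-level comparison goes back to the interruption theorem of Sutton et al. (1999). Harutyunyan et al. (2018) show that more frequent option termination improves the control solution. The hierarchical greedy execution of Dietterich (2000) applies at any depth, but it reoptimizes the choice at every level, whereas ME keeps descendant policies fixed. Li et al. (2025) bound the loss of closed-loop execution of action chunks.

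The closest precursor of restartability is the suffix-closedness of Thakoor et al. (2022). They prove policy improvement over suffix-closed sets of geometric switching policies and give a counterexample without closure. Theorem 2.4 uses closure up to simulation, restricts the improved policy to the root's children, and gives a converse for each deterministic hierarchy.

Several techniques are borrowed from verification and partially observable control. Computing simulations by refinement follows Baier et al. (2000), and our test environments are in the spirit of Larsen and Skou (1991). Fijalkow et al. (2015) use probabilistic automata to prove trace refinement undecidable. Memoryless control under partial observation is known to be hard (Littman, 1994; Lusena et al., 2001). In Theorem 3.2, the environment is fully observed and the tree is fixed.

## B Theoretical proofs

Some examples are *layered*: they start in layer 0, every transition advances one layer, and they stop after finitely many layers. Halving $P$ and multiplying the rewards of layer $t$ by $2^t$ multiplies all values in that layer by $2^t$. This preserves optimal policies and returns, and it gives uniform termination. We describe these examples before rescaling.

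### B.1 Step 1: Sufficiency of restartability

**Lemma B.1.** *If $m\preceq_{\phi(x)}m'$, then $V^{\mathbf B}(x,m)\le V^{\mathbf B}(x,m')$.*

**Proof.** The zero function has this property. Suppose $V$ has it. Leaves $\ell,\ell'$ that match at $\phi(x)$ give the same reward and transition. Integrating over the couplings of $K$ therefore gives $Q_V(x,\ell)\le Q_V(x,\ell')$.

Let $q$ attain the maximum in (3) for $m$. Integrating over its coupling with $q'\in\mathcal D(\phi(x),m')$ gives $(\mathcal FV)(x,m)\le(\mathcal FV)(x,m')$. The claim follows because $\mathcal F^n0\to V^{\mathbf B}$. ∎

**Proof of Theorem 2.4(a).** Let $T$ be the evaluation operator of $\mu^-$ under ME, and put
$$W(x)=\max\{V^{\mathbf B}(x,m):(\phi(x),m)\text{ is reachable}\}.$$
Take a reachable pair $(\phi(x),m)$. Let $\nu$ be the action law from $m$ at $x$, using $\mu^-$ if $m=\rho$. Every successor pair is reachable, so the fixed-point equation gives
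$$V^{\mathbf B}(x,m)\le\sum_a\nu(a)\Big[r(x,a)+\sum_{x'}P(x'\mid x,a)W(x')\Big].$$
If $m=\rho$ or (R2) holds, the right side equals $(TW)(x)$. Otherwise (R1) holds, and Lemma B.1 gives $V^{\mathbf B}(x,m)\le V^{\mathbf B}(x,\rho)\le(TW)(x)$.

Hence $W\le TW$. By monotonicity, $W\le T^nW\to V^{ME}_{\mu^-}$. Taking $m=\rho$ and averaging over the initial state gives $J_{\mathcal C}\le J_{\mathcal B}$. ∎

**Lemma B.2.** *Every hierarchy on a tree without witnesses is restartable. Compatible trees have no witnesses.*

**Proof.** We show that all pairs $(m,m)$ and $(m,\rho)$, at every observation, form a simulation. For $(m,m)$, and for $(m,\rho)$ with $m$ of depth 1, take $q'=q$ and diagonal couplings.

For deeper $m$, pair each leaf below $m$ with a leaf child of the root that carries the same action. This maps $q$ to a law in $\mathcal D(s,\rho)$. A leaf child of the root always returns authority to $\rho$, so the paired leaves match.

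A two-level tree has no task of depth 2. Under the other compatibility alternative, every action in the tree lies in $A_0$. In either case there is no witness. ∎

**Proof of Proposition 2.1.** Every action in the tree lies in $A_0$. By calling only its own leaves, the root can reproduce under $\mathbf B$ the action laws of $\mu^*$ under ME. Thus $J_{\mathcal C}\ge J_{\mathcal A}$. Lemma B.2 and Theorem 2.4(a) give $J_{\mathcal A}\ge J_{\mathcal B}\ge J_{\mathcal C}$. ∎

### B.2 Step 2: Computation and necessity

Let $\preceq^0$ contain all pairs, and let $\preceq^{k+1}=\Phi(\preceq^k)$. This sequence decreases, and each term contains every simulation. It therefore reaches $\preceq$ within $|S||N|^2$ rounds.

**Proof of Theorem 2.4(c).** Whether two leaves match is one linear feasibility problem for each $s'$. For a given $q$, the existence of $q'$ and its coupling is another. It suffices to test the generators of $\mathcal D(s,m)$, because couplings can be mixed and $\mathcal D(s,m')$ is convex. Each round thus takes polynomial time. Reachability is a graph search, and (R2) is checked directly. ∎

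**Proof of Theorem 2.4(b).** In a deterministic hierarchy, $K(\cdot\mid\ell,s')$ is concentrated on one task, $\operatorname{next}(\ell,s')$. Let $L(s,m)$ be the set of leaves that $m$ can reach at $s$. It is a singleton unless $m=\rho$.

Definition 2.2 now says that $m\preceq_s^{k+1}m'$ exactly when each $\ell\in L(s,m)$ has some $\ell'\in L(s,m')$ with the same action and
$$\operatorname{next}(\ell,s')\preceq^k_{s'}\operatorname{next}(\ell',s')\quad\text{for all }s'\in E(s,a(\ell)).\tag{4}$$

*Test states.* For $k\ge1$, introduce states $(s,\ell,k)$ with observation $s$. Any action other than $a(\ell)$ stops with reward 0. If $k=1$, action $a(\ell)$ stops with reward 1. If $k>1$, it pays 0 and leads to $(s',\tilde\ell,k-1)$. Here $s'$ is uniform in $E(s,a(\ell))$, and $\tilde\ell$ is then uniform in $L(s',\operatorname{next}(\ell,s'))$. We claim that
$$m\preceq^k_sm'\iff V^{\mathbf B}((s,\ell,k),m')=1\text{ for all }\ell\in L(s,m).\tag{5}$$

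For $k=1$, both sides say that $m'$ can play every action that $m$ can. All values are at most 1. Hence $V^{\mathbf B}((s,\ell,k+1),m')=1$ exactly when some $\ell'\in L(s,m')$ carries $a(\ell)$ and every successor $(s',\tilde\ell,k)$ has value 1 under authority $\operatorname{next}(\ell',s')$. By induction, the last condition is (4). This proves (5).

*A tempting exit.* Let $(s,m)$ be reachable, with $m\ne\rho$, and let it violate (R1) and (R2). Choose $n$ with $m\not\preceq^n_s\rho$. Write $L(s,m)=\{\ell\}$ and $y=(s,\ell,n)$, and keep only $y$ and the test states accessible from it. The relation $\preceq^n$ is reflexive, so (5) gives
$$V^{\mathbf B}(y,m)=1,\qquad \theta:=V^{\mathbf B}(y,\rho)<1.$$
At $y$ alone, raise the reward of every action other than $a(\ell)$ to $(1+\theta)/2$. Because (R2) fails, some child of the root plays such an action. Children that play $a(\ell)$ are still worth at most $\theta$. Every $\mu^-$ therefore stops at $y$ with reward $(1+\theta)/2$.

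*An entry path.* Take a shortest sequence $(s_0,\rho),(s_1,m_1),\dots,(s_j,m_j)=(s,m)$ that proves reachability, with actions $a_0,\dots,a_{j-1}$. Then $j\ge1$, and $m_i\ne\rho$ for $i\ge1$. Add states $x_0,\dots,x_{j-1}$ with $\phi(x_i)=s_i$, and put $x_j=y$. For $i<j$, action $a_i$ leads from $x_i$ to $x_{i+1}$ and other actions stop, all with reward 0. Start at $x_0$.

This environment is layered. Under $\mathbf B$, a suitable first call brings authority to $m$ at $y$, so $J_{\mathcal C}=1$. Under ME, $\mu^-$ stops at or before $y$, so $J_{\mathcal B}\le(1+\theta)/2<1$. ∎

### B.3 Step 3: Undecidability

We use the following theorem (Paz, 1971; see Rote, 2024). A probabilistic automaton has a finite alphabet, rational stochastic $n\times n$ matrices $M_\sigma$, an initial state $i_0$, and an accepting set $F$. Given such an automaton and a rational $\theta\in(0,1)$, it is undecidable whether some word is accepted with probability greater than $\theta$.

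**Proof of Theorem 2.5.** Use actions $0,1$ and the tree
$$\rho=[0,u],\quad u=[0,1,h],\quad h=[g_1,\dots,g_n,g_1',\dots,g_n'],$$
where each $g_i$ and $g'_i$ is $[0,1]$. The observations are $\mathsf{in}$, $\mathsf{out}$, $\mathsf{end}$, and $(\sigma,i)$ for each letter $\sigma$ and $1\le i\le2n$.

The sets $E$ ignore the action. Both $\mathsf{in}$ and $(\sigma,2n)$ may be followed by $\mathsf{out}$ or by any $(\sigma',1)$. For $i<2n$, $(\sigma,i)$ is followed by $(\sigma,i+1)$. Both $\mathsf{out}$ and $\mathsf{end}$ are followed by $\mathsf{end}$. The tasks behave as follows.

- Task $u$ calls $h$ at $\mathsf{in}$. At $\mathsf{out}$ it plays 1 with probability $\theta$. Otherwise it plays 0.
- At $(\sigma,i)$ with $i\le n$, task $g_i$ fires and $h$ calls $g'_i$.
- At $(\sigma,n+i)$, task $g'_i$ fires and $h$ calls $g_j$ with probability $M_\sigma(i,j)$.
- At all other observations $h$ calls $g_{i_0}$. No other firing occurs.
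- The children of $h$ play 0, except that $g_i$ plays 1 at $\mathsf{out}$ if $i\in F$.

If the root calls $u$ at $\mathsf{in}$, each block of $2n$ observations applies $M_\sigma$ to the index of the running task. Action 1 is then played at $\mathsf{out}$ with the acceptance probability of the word read. In every other case, $\rho$ or $u$ holds authority at $\mathsf{out}$ and plays 1 with probability at most $\theta$.

Suppose some word is accepted with probability greater than $\theta$. Take the layered environment that spells it and pays 1 for action 1 at $\mathsf{out}$. Then $J_{\mathcal C}>\theta\ge J_{\mathcal B}$.

Suppose no such word exists, and take any environment. Action 0 is played at every observation except $\mathsf{out}$, which occurs at most once. The state sequence up to that visit is therefore independent of the agent's random choices. Let $J_0$ be the return of always playing 0. Let $\Delta$ be the gain in expected total reward from playing 1 in the state of that visit, with $\Delta=0$ if there is no visit.

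Each of the four returns has the form $J_0+\mathbb E[\xi\Delta]$, where $\xi\in[0,\theta]$ is the probability of playing 1 given the state sequence. Under ME the root holds authority at $\mathsf{out}$, and $\mu^-$ maximizes $\xi\Delta$ over $[0,\theta]$. Hence
$$J_{\mathcal B}=J_0+\theta\,\mathbb E[\max\{\Delta,0\}]\ge J_{\mathcal C}.$$
The hierarchy is thus safe exactly when no word exceeds $\theta$. ∎

### B.4 Step 4: Classification

**Proof of the guarantees in Theorem 3.1.** Safety on type I follows from Lemma B.2 and Theorem 2.4(a). Now suppose only that there is no strong witness. Fix $s$, and let $H_s$ be the convex hull of the action laws of the root's children. It contains every law supported on $A_0$. We show by induction on depth that it contains $\bar\pi_v$ for every nonroot task $v$.

This is clear if $v$ has depth 1 or all actions below $v$ lie in $A_0$. Otherwise some $(v,a)$ is a witness. It is not strong, so the only sibling of $v$ is a leaf labeled $a$. It follows that $a$ is the only action below $v$ outside $A_0$, since any other would give a strong witness.

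The parent $p$ of $v$ has $\bar\pi_p=\lambda\delta_a+(1-\lambda)\bar\pi_v$ for some $\lambda\in[0,1]$. Put $\kappa=\bar\pi_v(a)/\bar\pi_p(a)\in[0,1]$, with $0/0=0$. Then $\bar\pi_v-\kappa\bar\pi_p$ is nonnegative, has mass $1-\kappa$, and is supported on $A_0$. Since $\bar\pi_p\in H_s$, we get $\bar\pi_v\in H_s$.

Under any execution rule, the conditional law $\nu$ of the next action at $x$ therefore lies in $H_{\phi(x)}$. The optimality equation for ME gives
$$V^{ME}_{\mu^*}(x)\ge\sum_a\nu(a)\Big[r(x,a)+\sum_{x'}P(x'\mid x,a)V^{ME}_{\mu^*}(x')\Big].$$
Iterating along the trajectory and using uniform termination bounds the return by $J_{\mathcal A}$. ∎

**Default policies.** The remaining constructions use $X=S$ and $E\equiv S$. Fix a witness $(v,a)$ and a leaf $\ell^*$ labeled $a$ below $v$. Call the path from $\rho$ to $\ell^*$ the *spine*. Let $u$ be the root's child on the spine, and let $p$ be the parent of $v$. Possibly $u=p$.

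Unless stated otherwise, each nonroot spine task selects its spine child. Each task off the spine selects a fixed child that is not a leaf labeled $a$, which exists by properness. A default descent from a task off the spine, or from a root child other than $u$, then ends in an action other than $a$.

**Proof of the example in Theorem 3.1(b).** Choose the witness so that $v$ is the parent of $\ell^*$. Its sibling is a leaf labeled $a$. Use states $x_0,x_1,x_2$, start at $x_0$, and let no task fire. Task $p$ selects $v$ at $x_0$ and its leaf child at $x_1,x_2$. Task $v$ selects $\ell^*$ at $x_0,x_1$ and another child at $x_2$.

Action $a$ pays 0 and advances to the next state, or stops at $x_2$. Any other action stops and pays $0,\eta,1$ at $x_0,x_1,x_2$, respectively.

Under $\mathbf B$, calling $u$ at $x_0$ produces $a,a$ and then another action, so $J_{\mathcal C}=1$. Calling $u$ at $x_1$ produces $a,a$ and earns 0. Hence $\mu^-$ calls $u$ at $x_0$ and another child at $x_1$. This gives $J_{\mathcal B}=\eta$. ∎

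**Proof of Theorem 3.1(c).** Choose a strong witness, and let $w$ be a sibling of $v$ that is not a leaf labeled $a$. Let no task fire. The environment lasts two frames and pays 1 only for $a,a$. Task $p$ selects $v$ in the first frame and $w$ in the second.

Under $\mathbf B$, calling $u$ earns 1. Under ME, no child of the root produces $a$ in the second frame, so $J_{\mathcal A}=0$. ∎

### B.5 Step 5: Optimal execution

**Proof of Theorem 3.2.** Use a strong witness and the sibling $w$ as above. The default descent from $w$ ends at a leaf $\ell^\circ$ with action $b\ne a$.

The root's children other than $u$ include a task or two leaves. By properness, at least two actions occur outside the subtree of $u$. Choose a leaf $\ell'$ there with action $d\ne b$, and let $u'$ be the root's child at or above it.

*Construction.* We reduce from 3-SAT. For a formula with $k$ clauses, put $\delta=\eta^2/(12k)$ and $\epsilon=\delta^2/\eta$. The following process starts at $o$ and stops when it *fails*. Here $j$ ranges over clauses, $i\in\{1,2,3\}$, and $z$ ranges over variables.

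| State | $p$ selects | Effect of actions |
|---|---|---|
| $o$ | $v$ | All lead to $(j,1)$, with $j$ uniform. |
| $(j,i)$ | $w$ | $a$ leads to $(j,i+1)$, or fails if $i=3$. Others lead to the gate of literal $i$ of clause $j$. |
| $\mathsf{gate}(z)$ | $v$ | All lead to $\mathsf{test}(z)$. |
| $\mathsf{gate}(\neg z)$ | $w$ with probability $\delta$, else $v$ | $a$ leads to $o$. Others lead to $\mathsf{test}(z)$. |
| $\mathsf{test}(z)$ | $w$ | $a$ leads to $o$. If $d\ne a$, then $d$ fails with probability $\delta$ and otherwise leads to $o$. All others fail. |

At test states, the nonroot tasks above $\ell'$ select the path to $\ell'$, with one exception. If $d=a$, the parent of $\ell'$ selects its default child instead with probability $\delta$. This parent is not the root, because $a\notin A_0$. The policy $\mu_0$ calls $u'$ at test states and $u$ elsewhere.

The environment multiplies these transition probabilities by $1-\epsilon$ and pays $\epsilon$ per frame. In terms of the unscaled process, the return is
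$$\epsilon\sum_{t\ge0}(1-\epsilon)^t\Pr(\text{no failure before frame }t)\in[0,1].\tag{6}$$
The construction has polynomial size. A *round* runs from a visit to $o$ until the next visit or a failure, and it lasts at most six frames.

Call the agent *armed* if authority is at a spine task at or below $v$. The only leaves ever reached below $u$ are $\ell^*$ and $\ell^\circ$. Since $b\notin\{a,d\}$, the construction has two properties.

- **(P1)** The agent is armed only if the previous leaf was $\ell^*$ and $u$ has not just fired.
- **(P2)** At a test state, an unarmed agent fails with probability at least $\delta$. It fails surely if authority is in the subtree of $u$. A call of $u'$ fails with probability exactly $\delta$.

*Satisfiable formulas.* Fix a satisfying assignment and the position $i_j$ of a true literal in each clause $j$. Let $u$ fire at $o$, at all gates, and at $\mathsf{test}(z)$ for false $z$. Let $v$ fire at each $(j,i_j)$. Nothing else fires.

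In each round the agent plays $a$ until $(j,i_j)$, where it plays $b$ and enters the gate of a true literal. If that literal is $z$, it reaches the test armed and survives. If it is $\neg z$, it reaches the test with probability $\delta$ and calls $u'$ there.

A round thus fails with probability at most $\delta^2$. Failure before frame $t$ has probability at most $t\delta^2$, so (6) is at least $1-\delta^2/\epsilon=1-\eta$.

*Unsatisfiable formulas.* Fix any interruption tree and any root policy. Declare $z$ true exactly when $\hat\beta_u(\mathsf{test}(z))<1/2$. Some clause is false, and each round draws it with probability $1/k$. The agent then either fails or enters the gate of a false literal. There are two cases.

- The literal is $z$. The agent reaches $\mathsf{test}(z)$, where $\hat\beta_u\ge1/2$. By (P1) and (P2), it fails with probability at least $\delta/2$.
- The literal is $\neg z$. The previous action was not $a$, so the agent is unarmed at the gate. If its descent there lies outside the subtree of $u$, it reaches the test unarmed and fails with probability at least $\delta$. Otherwise the descent reaches $\ell^\circ$ with probability at least $\delta$. Task $u$ then does not fire with probability greater than $1/2$, and the agent fails by (P2).

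Given any past, a round therefore fails with probability at least $\delta/(2k)$. The expected number of frames is at most $12k/\delta$, so (6) is at most $12k\epsilon/\delta=\eta$. ∎

**Proof of Proposition 3.3.** Choosing a task above the last leaf, together with a child if that task is the root, defines a finite MDP on pairs $(x,\ell)$. The function $\max_{m\text{ above }\ell}U(x,m)$ solves its optimality equation. By uniform termination, this solution is computable by linear programming, and greedy decisions are optimal among all history-dependent rules (Puterman, 1994, Chapter 6). One further backup gives $U$ and an optimal first call.

The stated rule stops at the highest maximizer of $U(x,\cdot)$ above $\ell$, so it is greedy. Both ME and execution under $\mathbf B$ belong to the class over which it is optimal. ∎
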